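# Minimal Actuator Placement for a Given Transfer in Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine to leading order how many of the $n$ nodes of a large random linear network must be actuated to reach a given unit state from the origin within a large energy budget $E$. We first consider dense Gaussian couplings, damping $a>1$, and any target chosen independently of the network. We prove a lower bound for all placements, and show that actuating the largest entries of the target matches it up to a factor $1+\epsilon$ and an additive constant, with probability at least $1-\epsilon$. With unlimited time, the optimum ranges from $2an/E$ for a single-node target to $cn/\ln E$ for the all-ones target, with $c=c(a)$ explicit. With a fixed horizon $\tau$, it ranges from $n/\sqrt{\tau E}$ to $2n\ln\ln E/\ln E$. Finally, for the all-ones target and fixed large budgets, we prove the same law in sparse Erdős–Rényi networks with Gaussian weights and mean degree at least $\ln n$. This gives the asymptotic optimum of the benchmark of Tzoumas, Rahimian, Pappas and Jadbabaie.

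## I. Introduction

Power grids, biological circuits and multi-agent teams have far more states than one can afford to actuate, and choosing the few that receive inputs is a basic design task [2], [3]. Controllability alone says little about the effort that such a choice demands. For this reason, Tzoumas, Rahimian, Pappas and Jadbabaie [1] asked for the fewest actuators that ensure controllability and perform one given transfer within an energy budget. They proposed a greedy algorithm and ran it on random networks.

How much could another algorithm save? The logarithmic guarantee stated in [1] does not settle this. It rests on a supermodularity proof that uses the false implication $0\preceq M\preceq N\Rightarrow M^2\preceq N^2$. Olshevsky later showed that the average transfer energy need not be supermodular [4], and the related reachability problem is hard to approximate [5]. These worst-case results say nothing about the optimum on random networks.

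In this paper, we compute that optimum for large networks and budgets. In particular, for dense Gaussian networks we give a formula that covers every target chosen independently of the network. The lower bound applies to placements made with full knowledge of the couplings, whereas the matching placement only sorts the target.

The formula involves two energy scales. With $m$ actuators and unlimited time, moving the actuated nodes while returning all others to zero costs about $2an/m$. Moving the unactuated nodes costs about $e^{cn/m}$. We identify both constants, as well as the corresponding scales for a fixed horizon.

We also treat the sparse networks and the all-ones target used in [1]. There, a budget of $k$ times the fully actuated energy takes about $2.75\,n/\ln k$ actuators, as $n\to\infty$ and then $k\to\infty$.

Section II describes the model and earlier work. Section III states the results, Section IV applies them, and Section V lists open questions. The proofs are in the Appendix.

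## II. Problem Formulation

*Notation.* We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean and spectral norms. For $v\in\mathbb R^n$, $\sigma_m(v)$ is the norm that remains after deleting $m$ entries of largest magnitude. An event holds with high probability (w.h.p.) if its probability tends to one as $n\to\infty$.

### A. Random Network Model

Consider the system
$$\dot x(t)=Ax(t)+Bu(t),\qquad x(0)=0.$$

**Assumption 1.** $A=X-aI$ for a fixed $a>1$. The entries of $X$ are independent. Each is $N(0,1/d)$ with probability $d/n$, and zero otherwise. The network is either *dense*, meaning $d=n$, or *sparse*, meaning $\ln n\le d=o(n)$.

The matrix $A$ is Hurwitz w.h.p.; see (F1) in the Appendix. We count the opposite event as a failure in every statement.

### B. Minimum Energy of a Transfer

Fix a horizon $\tau\in(0,\infty]$, and let
$$\Gamma=\int_0^\tau e^{At}BB^Te^{A^Tt}\,dt .$$
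When $\Gamma\succ0$, the infimum of $\int\|u\|^2$ over the inputs that reach $v$ is
$$v^T\Gamma^{-1}v=\max_{y\ne0}\frac{(y^Tv)^2}{y^T\Gamma y}.\tag{1}$$
For an actuator set $\Delta\subseteq[n]$, the columns of $B$ are the coordinate vectors indexed by $\Delta$, and we write $\Gamma_\Delta$.

### C. Actuator Placement Problem

Given a deterministic unit vector $v$ and a budget $E$, the problem of [1] is
$$l^\star=\min\{|\Delta|:\ \Gamma_\Delta\succ0,\ v^T\Gamma_\Delta^{-1}v\le E\}.\tag{I}$$
The theory in [1] uses $\tau<\infty$, and its random-network experiments use $\tau=\infty$.

The closest earlier results concern the hardest or the average target. Pasqualetti, Zampieri and Bullo [6] and Olshevsky [7] give lower bounds exponential in $n/m$, which depend on the eigenvector condition number. Yan et al. [8] report such scaling numerically. Baggio and Zampieri [9] relate the growth rate of the energy to the limiting eigenvalue density. Lindmark and Altafini [10] compare placement rules numerically on directed random networks. Target control [11] also moves only some nodes, but leaves the others free. Here the entire final state is prescribed, the placement is optimized, and the bounds on $l^\star$ match to leading order.

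## III. Minimal Actuator Sets in Random Networks

We first identify the two energy scales. We then combine them to solve (I) on dense networks, and finally pass to sparse ones. All constants may depend on $a$ and $\tau$.

### A. Two Energy Scales

Set
$$c=\max_{0\le r\le1}\{2\ln(2a+r)+1-r^2\}.\tag{2}$$
The maximum is attained at $r_\star=\sqrt{a^2+1}-a$. For $\mu\ge1$, the number of nodes per actuator, define
$$(\alpha(\mu),\beta(\mu))=\begin{cases}(2a\mu,\ e^{c\mu}),&\tau=\infty,\\[2pt](\mu^2/\tau,\ \mu^{2\mu}),&\tau<\infty.\end{cases}$$

The first proposition says that every small actuator set leaves a constant fraction of all directions expensive.

**Proposition 1 (Expensive Directions).** *Under Assumption 1, for each $\epsilon\in(0,1)$ there are $\kappa,\mu_0>0$ such that the following holds w.h.p. For every nonempty $\Delta$ with $\mu=n/|\Delta|\ge\mu_0$, at least $\kappa n$ eigenvalues of $\Gamma_\Delta$ are at most $\beta(\mu)^{-(1-\epsilon)}$.*

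The next one shows that, in dense networks, no direction is much more expensive. It also prices the actuated directions.

**Proposition 2 (Sharp Energy Bounds).** *Let the network be dense and $\epsilon\in(0,1)$. There are $\kappa,\mu_0>0$ such that, for every deterministic $B\in\mathbb R^{n\times m}$ with $B^TB=I$ and $\mu=n/m\ge\mu_0$:*

1. *$B^T\Gamma^{-1}B\succeq(1-\epsilon)\alpha(\mu)I$ with probability at least $1-e^{-\kappa n}$;*
2. *$\Gamma\succeq\beta(\mu)^{-(1+\epsilon)}I$ with probability at least $1-\epsilon$;*
3. *for each fixed unit $w\in\mathbb R^m$, $w^TB^T\Gamma^{-1}Bw\le(1+\epsilon)\alpha(\mu)$ with probability at least $1-\epsilon$.*

In both propositions, $\kappa$ does not depend on $\mu$. This permits a union bound over all small placements.

### B. An Asymptotically Optimal Algorithm for Dense Networks

Define
$$m^\star=\min\{m\in[n]:\ \alpha(n/m)\le E,\ \ \sigma_m(v)^2\beta(n/m)\le E\}.\tag{3}$$
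The first condition pays for the actuated part of the target, and the second for the rest.

> **Algorithm 1** (Placement by Sorting).
> **Input:** target $v$, budget $E$, accuracy $\epsilon$, parameters $a,\tau$.
> Compute $m^\star$ from (3).
> **Output:** the indices of $\lceil(1+\epsilon)m^\star\rceil$ entries of $v$ of largest magnitude.

**Theorem 1 (The Optimum for Every Target).** *Let the network be dense and $\epsilon\in(0,1)$. There are $n_0,E_0$ such that, for all $n\ge n_0$, all $E\ge E_0$ and every deterministic unit $v$, the following holds with probability at least $1-\epsilon$. The output of Algorithm 1 is feasible for (I), and*
$$(1-\epsilon)m^\star-2\ \le\ l^\star\ \le\ \lceil(1+\epsilon)m^\star\rceil .$$

The budget may grow with $n$ at any rate. Thus, when $m^\star$ is large, even exhaustive search saves only an $O(\epsilon)$ fraction of the actuators that sorting uses.

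### C. Sparse Networks

**Theorem 2 (The All-Ones Transfer).** *Under Assumption 1, let $v=(1,\dots,1)^T/\sqrt n$, and define $\mu_E$ by $\beta(\mu_E)=E$. For each $\epsilon\in(0,1)$ there is $E_0$ such that, for every fixed $E\ge E_0$, w.h.p.*
$$(1-\epsilon)\frac n{\mu_E}\le l^\star\le(1+\epsilon)\frac n{\mu_E}.$$
*Moreover, w.h.p. the lower bound holds for all $E\ge E_0$ simultaneously.*

Here $1/\mu_E=c/\ln E$ if $\tau=\infty$, and $1/\mu_E\sim2\ln\ln E/\ln E$ otherwise.

## IV. Examples and Discussion

### A. Targets Spread over $s$ Nodes

Let the network be dense, and let $v$ have $s$ nonzero entries of equal magnitude. Then $\sigma_m(v)^2$ vanishes for $m\ge s$ and is at least $\epsilon$ for $m\le(1-\epsilon)s$. For large $n$ and $E$, Theorem 1 therefore gives, up to a factor near one and an additive constant,
$$l^\star\approx\begin{cases}\operatorname{median}\Big\{\dfrac{2an}{E},\ s,\ \dfrac{cn}{\ln E}\Big\},&\tau=\infty,\\[10pt]\operatorname{median}\Big\{\dfrac n{\sqrt{\tau E}},\ s,\ \dfrac{2n\ln\ln E}{\ln E}\Big\},&\tau<\infty.\end{cases}$$
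At a fixed budget, even a single-node transfer needs a positive fraction of all nodes.

Topology matters for this conclusion. Let $d=2\ln n$, let $v$ be a coordinate vector, and put $t_1=\min(\tau,1)$. The trajectory $x(t)=tv/t_1$ on $[0,t_1]$ has bounded energy w.h.p., and uses inputs only at that node and its out-neighbors. W.h.p. the graph has a directed Hamiltonian cycle [12], so this set also gives controllability [13]. Hence $l^\star=O(\ln n)$ for a large fixed budget, and Theorem 1 cannot extend to all targets in sparse networks.

### B. The Erdős–Rényi Benchmark

The experiments of [1] use $d=2\ln n$, $\tau=\infty$, the all-ones target and $E=k\,v^T\Gamma_{[n]}^{-1}v$. After a rescaling of time, which leaves $k$ unchanged, their damping is $1.1$ times the largest real part of an eigenvalue of $X$. This tends to $1.1$ by (F1) and the sparse circular law [14]. Gramians decrease with $a$, so their model is bracketed by two instances of Assumption 1 with $a$ arbitrarily near $1.1$.

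The matrix $\Gamma_{[n]}^{-1}$ has trace $-2\operatorname{tr}A$ and norm at most $2\|A\|$. By the sign symmetry used in Appendix E and Chebyshev's inequality, $v^T\Gamma_{[n]}^{-1}v\to2a$ in probability. Since $c(1.1)=2.7512\ldots$, Theorem 2 gives
$$l^\star=(2.7512\ldots+o(1))\,\frac n{\ln k}$$
w.h.p., as $n\to\infty$ and then $k\to\infty$. The single-actuator solutions observed in [1] do not persist at fixed $k$ as $n$ grows: they require $\ln k\ge(2.7512\ldots-o(1))n$.

## V. Concluding Remarks

For large budgets, we found the leading-order optimum of (I) for every deterministic target in dense Gaussian networks, and for the all-ones target at fixed budgets in sparse ones. Budgets close to the fully actuated energy remain open, as do general targets in sparse networks. We also do not know whether the greedy algorithm of [1] attains these optima.

## Appendix: Proofs of the Main Results

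### A. Facts about Random Matrices

**(F1)** W.h.p., $\|X\|$ is at most an absolute constant and the spectral radius of $X$ is at most $1+o(1)$. For dense networks see [15]. For sparse ones, the norm bound follows from [16] after conditioning on the graph, whose degrees are at most $10d$ w.h.p. The radius bound is [17, Cor. 2.4].

**(F2)** Let $P$ be a deterministic diagonal projector with $\operatorname{tr}P/n$ convergent. The normalized trace of any fixed word in $X,X^T,P$ converges in probability to a constant that does not depend on $d$. In particular, $\operatorname{tr}X^k/n\to0$ for $k\ge1$.

For $d=n$ this is asymptotic freeness [18], with convergence in $L^2$. For general $d$, expand the trace over closed walks. A contributing walk with $j$ distinct entries uses each at least twice and visits at most $j+1$ nodes. Its expectation is $n^{-j}$ if every entry occurs exactly twice, and $O(n^{-j}/d)$ otherwise. Pairs of walks behave in the same way, with at most $j+2$ nodes. So the first two moments agree with the dense ones up to $O(1/d)$.

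**(F3)** For $r\in[0,1]$ and $t>0$, the quantity $n^{-1}\ln\det((X+rI)^T(X+rI)+t^2I)$ converges in probability. Its limit tends to $r^2-1$ as $t\downarrow0$. The dense case is in [19, Sec. 4], and (F1)–(F2) give the sparse case.

**(F4)** Let $G$ be an $N\times N'$ standard Gaussian matrix, with $N\ge N'$.

- (a) Its singular values lie within $\sqrt{N'}+t$ of $\sqrt N$, except with probability $2e^{-t^2/2}$ [20].
- (b) For $t\ge1$, the smallest is below $(N-N'+1)/(et\sqrt N)$ with probability at most $1/t$ [21, Prop. A.3]. For $N'=1$ this is the usual chi-square bound.
- (c) Let $N'=N$, $Y=G/\sqrt N$, and fix $h$. Then $\|Y\|\le3$ and $\|Y^h\|\le h+2$, except with probability exponentially small in $N$. Indeed, $\|Y\|\le5/2$ and $\|Y^h\|\le h+3/2$ w.h.p. [15], and Gaussian concentration applies to a small Frobenius neighborhood of this event.

**(F5)** Let $\xi$ have independent standard normal entries, or independent uniform signs. For an orthogonal projector $\Pi$ of rank $b$, we have $b/2\le\|\Pi\xi\|^2\le3b/2$ except with probability $2e^{-c_0b}$, where $c_0>0$ is absolute [22].

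### B. Proposition 1

Write $m=|\Delta|$ and $\Gamma=\Gamma_\Delta$. The events used below do not depend on $\Delta$.

*Finite horizon.* Let $N=\lfloor(1-\epsilon/2)\mu\rfloor$. The vectors $y$ orthogonal to the columns of $B,AB,\dots,A^{N-1}B$ form a space of dimension at least $\epsilon n/2$. For these, Taylor's formula gives
$$y^T\Gamma y\le\tau\Big(e^{\tau\|A\|}\frac{(\tau\|A\|)^N}{N!}\Big)^2\|y\|^2.$$
By (F1), this is at most $\beta(\mu)^{-(1-\epsilon)}\|y\|^2$ for large $\mu$.

*Infinite horizon.* Put $s=a+r_\star$, $U=A+sI=X+r_\star I$ and $V=A-sI=X-(2a+r_\star)I$. The Lyapunov equation gives
$$V\Gamma V^T=U\Gamma U^T+2sBB^T.\tag{4}$$
This identity also underlies known eigenvalue decay bounds [23]. We use it inside a regularized determinant.

Expand $\ln\det(I-X/(2a+r_\star))$ in traces of powers. Since $|\operatorname{tr}X^k|\le na^k$ w.h.p., (F2) gives $n^{-1}\ln\det V^TV\to2\ln(2a+r_\star)$. Let $\theta=c\epsilon/5$. By (F3), we can fix $t\in(0,1)$ so that $S=U^TU+t^2I$ satisfies, w.h.p.,
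$$\ln\det V^TV-\ln\det S\ge(c-\theta)n.$$

Choose a constant $K\ge2s$ with $\|V\|^2\le K$ w.h.p. Set $\zeta=K/t^2$ and $\eta=e^{-(c-4\theta)\mu}$. From (4),
$$\begin{aligned}\det(V^TV)\det(\Gamma+\eta I)&\le\det(U\Gamma U^T+\eta KI+2sBB^T)\\&\le(2/\eta)^m\det(\Gamma^{1/2}U^TU\Gamma^{1/2}+\eta KI)\\&\le(2/\eta)^m\det S\,\det(\Gamma+\eta KS^{-1})\\&\le(2/\eta)^m\det S\,\det(\Gamma+\zeta\eta I).\end{aligned}$$
For large $\mu$, the eigenvalues $\lambda_i$ of $\Gamma$ therefore satisfy
$$\sum_i\ln\frac{\lambda_i+\zeta\eta}{\lambda_i+\eta}\ge3\theta n-m\ln2\ge2\theta n.$$
Each term is at most $\ln\zeta$, and is at most $\theta$ if $\lambda_i\ge\zeta\eta/\theta$. Hence at least $\theta n/\ln\zeta$ eigenvalues are below $\zeta\eta/\theta$. For large $\mu$, this threshold is at most $e^{-(c-5\theta)\mu}=\beta(\mu)^{-(1-\epsilon)}$. ∎

### C. Proposition 2

Fix $\delta\in(0,1/200)$, and set $R=(1+a)/2$ and $\theta=\delta\ln(a/R)/8$. Then $\theta<\delta$ and $e^\theta<R$. Choose $h$ with $h+2\le e^{\theta h}$. We always take $\mu$ large in terms of $\delta$. We write $o_\delta(1)$ for quantities that tend to zero with $\delta$, uniformly over such $\mu$. At the end, $\delta$ is chosen small in terms of $\epsilon$.

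**Step 1: Staircase form.** Let $L=\lceil\mu\rceil$, $n_j=n-jm$ and $r_j=\sqrt{n_j/n}$. Split the coordinates into blocks $0,\dots,L-1$, all of size $m$ except possibly the last. Let $B_j$ consist of the coordinate vectors of block $j$, and let $F_j$ project onto the blocks $j,\dots,L-1$. By rotation invariance, assume $B=B_0$.

We use the block version of Trotter's reduction [24]. For $j=1,\dots,L-1$ in turn, rotate the last $n_j$ coordinates so that block column $j-1$ vanishes below block row $j$. The rotation depends only on the part of that column below the diagonal, which is independent of the later columns. In the resulting basis:

- $X$ is block upper Hessenberg, and each block on or above the diagonal has independent $N(0,1/n)$ entries;
- $H_j=B_j^TXB_{j-1}$ has the singular values of an $n_j\times m$ matrix of such entries;
- $X_j=F_jXF_j$, restricted to its $n_j$ coordinates, is orthogonally similar to a square matrix of such entries.

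Define $M_j(z)=zB_j^T(zI-X_j^T)^{-1}B_j$ and $J=\lfloor(1-\delta)\mu\rfloor$, so that $\delta n\le n_J\le2\delta n$. Except with probability $e^{-\kappa n}$, where $\kappa$ depends only on $a$ and $\delta$, the following hold for all $j\le J$:
$$\|X_j\|\le3r_j,\qquad\|X_j^h\|\le(e^\theta r_j)^h,\tag{5}$$
$$\|H_j\|\le e^\theta r_j,\qquad\|H_j^{-1}\|\le e^\theta/r_j\qquad(j\ge1),\tag{6}$$
$$\|M_j(z)^{\pm1}\|\le e^\theta\qquad(|z|\ge R).\tag{7}$$
The first two lines follow from (F4)(c) and (F4)(a). For (7), write
$$M_j(z)=I+\sum_{k\ge1}z^{-k}B_j^T(X_j^T)^kB_j.$$
By (5), $\|X_j^k\|\le3^he^{\theta k}$, so the terms beyond a fixed index $k_0$ total at most $\theta/4$. Each earlier coefficient is a sum over at most $k^k$ closed paths of blocks. Every such path uses a block on or above the diagonal of $X$. By (F4)(a), for large $\mu$ all these blocks are smaller than any prescribed constant, except with exponentially small probability. Thus $\|M_j-I\|\le\theta/2$, which gives (7).

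For $y\in\mathbb R^n$, put
$$g_y(t)=B^Te^{A^Tt}y,\qquad f_y(z)=B^T(zI-X^T)^{-1}y.$$
Then $f_y$ is the Laplace transform of $e^{at}g_y(t)$, and $y^T\Gamma y=\|g_y\|_{L^2}^2$, with the norm taken on $[0,\tau]$. If $\tau=\infty$, Plancherel's theorem gives
$$y^T\Gamma y=\frac1{2\pi}\int\|f_y(a+\mathrm i\omega)\|^2d\omega.\tag{8}$$

Repeated block inversion yields $B_0^T(zI-X^T)^{-1}B_j=z^{-j-1}\Psi_j(z)$, where
$$\Psi_j=M_0H_1^TM_1\cdots H_j^TM_j.$$
Also, $B_0^T(X^T)^kB_j=0$ for $k<j$. Hence, for any $q_0,\dots,q_j\in\mathbb R^m$,
$$y=\sum_{k=0}^j(X^T)^kB_jq_k\quad\Longrightarrow\quad f_y(z)=z^{-j-1}\Psi_j(z)\sum_{k=0}^jq_kz^k.\tag{9}$$

**Step 2: Part 1.** Let $\widehat\Psi$ be the Taylor polynomial of $\Psi_J^{-1}$, in the variable $1/z$, of degree $D=\lceil\delta\mu\rceil$. Put $Z=\Psi_J\widehat\Psi-I$, so that $Z(\infty)=0$. By (6)–(7), $\|\Psi_J(z)\|\,\|\Psi_J(z')^{-1}\|\le e^{4\theta\mu}$ whenever $|z|,|z'|\ge R$. Cauchy's estimates then give
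$$\|Z(z)\|\le\frac{e^{4\theta\mu}(R/a)^D}{1-R/a}\le\delta\qquad(|z|\ge a).$$

Let $N=J+1-D\ge(1-3\delta)\mu$, and let $w$ be any unit vector. Let $\varphi$ be a real polynomial in $1/z$ of degree at most $N$, without constant term. By (9), some real $y$ satisfies
$$f_y=\Psi_J\widehat\Psi\varphi w=(I+Z)\varphi w.$$

If $\tau=\infty$, take $\varphi(z)=\sum_{k<N}z^{-1}(1-2a/z)^k$. Its terms are the Laguerre functions, which are orthogonal in (8) and have squared norm $1/(2a)$. So $B^Ty=\lim_{z\to\infty}zf_y(z)=Nw$ and $y^T\Gamma y\le(1+\delta)^2N/(2a)$. By (1),
$$w^TB^T\Gamma^{-1}Bw\ge\frac{2aN}{(1+\delta)^2}.$$

If $\tau<\infty$, recall from the Legendre expansion that
$$\max_{\deg p<N}\frac{|p(0)|^2}{\|p\|_{L^2}^2}=\sum_{k<N}\frac{2k+1}\tau=\frac{N^2}\tau.\tag{10}$$
Let $\varphi$ be the Laplace transform of a maximizer $p$. The coefficient of $z^{-i}$ in $Z$ has norm at most $\delta a^i$, so $Z$ is the transform of a kernel bounded by $\delta ae^{at}$. Consequently $B^Ty=p(0)w$ and $\|g_y\|_{L^2}\le(1+\delta a\tau)\|p\|_{L^2}$. By (1),
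$$w^TB^T\Gamma^{-1}Bw\ge\frac{N^2}{\tau(1+\delta a\tau)^2}.$$
In both cases, part 1 follows for small $\delta$.

**Step 3: The last blocks.** We first avoid nearly square Gaussian matrices. If $\mu<n^{1/3}$, keep only $m'=\lceil n/(\lceil\mu\rceil+1/2)\rceil\le m$ columns of $B$. This decreases $\Gamma$ and increases $\mu$ by at most $2$. The last block then has size
$$n-\lceil\mu\rceil m'\in\big(m'/2-\lceil\mu\rceil-1/2,\ m'/2\big]\subseteq[m'/4,\ m'/2].$$
Apply Step 1 to this reduced matrix, keeping the same notation.

Let $s_j$ be the smallest singular value of $H_j$. The two dimensions $n_j$ and $m$ differ by at least a fifth of the larger one. The only possible exceptions are the last two indices when no columns were discarded, in which case $\ln n\le3\ln\mu$. By (F4)(b),
$$\mathbb E\ln^+(1/s_j)\le4+\tfrac12\ln\frac L{L-j},$$
and for the exceptions the expectation is at most $2+3\ln\mu$. The sum over $J<j<L$ is $O(\delta\ln(1/\delta))L$. Markov's inequality gives $\prod_{j>J}s_j^{-1}\le e^{o_\delta(1)L}$ with probability at least $1-\sqrt\delta$. We work on this event and that of Step 1.

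Next, enlarge the last block to size $m$ by adding states. Their columns in $X$ are zero. Their rows vanish outside block column $L-2$, where they complete $H_{L-1}$ to a square matrix by adding singular values equal to $s_{L-1}$. Call the enlarged matrix $\tilde X$. Since $\tilde X^T(y,0)=(X^Ty,0)$, the functions $f_y$ and $M_0,\dots,M_{L-2}$ are unchanged.

For $j\ge J$ we have $\|X_j\|\le\|X_J\|\le\sqrt{18\delta}<1/3$. Hence $\|M_j(z)^{-1}\|\le2$ on $|z|\ge R$, also for the enlarged last block. Furthermore,
$$\sum_{j=1}^J\ln\frac1{r_j}\le-\frac\mu2\int_0^1\ln(1-t)\,dt=\frac\mu2.$$
Together with (6)–(7), these estimates give
$$\Lambda:=\sup_{|z|\ge R}\|\Psi_{L-1}(z)^{-1}\|\le e^{(1/2+o_\delta(1))L}.\tag{11}$$

We also claim that, for $0\le k<L$ and $\rho_k=\sqrt{k/L}$, with $0^0=1$,
$$\|(\tilde X^T)^kB_{L-1}\|\le\rho_k^{\,k}\,e^{(-\rho_k^2/2+o_\delta(1))L}.\tag{12}$$
This is trivial for $k=0$. For $k\ge1$, put $b=\lfloor(k-1)/h\rfloor$. The last block row of $\tilde X$ has norm at most one and is supported on the original coordinates of the last two blocks. The Hessenberg form gives $F_jX^h=F_jX_{j-h}^hF_{j-h}$. Thus the left side of (12) is at most
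$$\|F_{L-2}X^{k-1}\|\le3^h\prod_{i=1}^b\|X_{L-2-ih}^h\|.$$
By (5), the inequality $r_j^2\le1-j/L$ and the bound on $\|X_J\|$, the $i$-th factor is at most $e^{\theta h}(19\delta+(i-1)h/L)^{h/2}$. The logarithm of the right side is therefore at most
$$h\ln3+\theta L+\frac L2\int_0^{bh/L}\ln(19\delta+t)\,dt=\frac L2\int_0^{k/L}\ln t\,dt+o_\delta(1)L.$$
This proves (12).

Finally, $\Psi_{L-1}$ is invertible, so the map $(q_k)\mapsto y$ in (9), applied to $\tilde X$ with $j=L-1$, is injective. By dimension it is onto. Every $y\in\mathbb R^n$ thus has a representation
$$(y,0)=\sum_{k<L}(\tilde X^T)^kB_{L-1}q_k,\qquad Q(z):=\sum_{k<L}q_kz^k=z^L\Psi_{L-1}(z)^{-1}f_y(z).\tag{13}$$

**Step 4: Parts 2 and 3 for $\tau=\infty$.** The function $Q(z)/(2a-z)^L$ is analytic on $\operatorname{Re}z\le a$ and vanishes at infinity. On the boundary line we have $|2a-z|=|z|$, so its norm there is at most $\Lambda\|f_y(z)\|$. Cauchy's formula, the Cauchy–Schwarz inequality and (8) give
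$$\|Q(z)\|\le\Lambda(2a+|z|)^L\sqrt{\frac{y^T\Gamma y}{2(a-1)}}\qquad(|z|\le1).$$
Estimate $q_k$ on the circle $|z|=\rho_k$, and substitute into (13). By (11), (12) and (2),
$$\|y\|\le\max_k e^{(\ln(2a+\rho_k)+(1-\rho_k^2)/2+o_\delta(1))L}\sqrt{y^T\Gamma y}\le e^{(c/2+o_\delta(1))L}\sqrt{y^T\Gamma y}.$$
This proves part 2.

For part 3, return to the original $B$ and let $S=B^T\Gamma^{-1}B$. Multiplying the Lyapunov equation by $\Gamma^{-1}$ and taking traces gives the standard identity
$$\operatorname{tr}S=-2\operatorname{tr}A=2an-2\operatorname{tr}X.$$
Put $\epsilon'=\epsilon^2/4$ and $S'=S-(1-\epsilon')\alpha(\mu)I$. Since $\operatorname{tr}X$ is standard normal, part 1 shows that the event
$$\Omega=\{S'\succeq0,\ \operatorname{tr}S'\le2\epsilon'm\,\alpha(\mu)\}$$
has probability at least $1-\epsilon/2$ for large $\mu$. Both $\Omega$ and the law of $S$ are invariant under orthogonal conjugation. Hence $\mathbb E[w^TS'w\,\mathbf 1_\Omega]\le2\epsilon'\alpha(\mu)$, and Markov's inequality gives part 3.

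**Step 5: Parts 2 and 3 for $\tau<\infty$.** Below, $C$ denotes varying constants independent of $n$ and $m$. Compare Laurent coefficients in (13). The coefficient of $z^{-i}$ in $\Psi_{L-1}^{-1}$ has norm at most $\Lambda R^i$, and only the first $L$ coefficients of $f_y$ contribute to $Q$. With (11)–(12) and $X=A+aI$, this gives
$$\|y\|\le C^\mu\max_{k<L}\|g_y^{(k)}(0)\|.$$
The inequality remains true when the discarded columns are restored. We therefore return to the original $B$ and $\mu$, noting that $L\le\mu+2$.

Let $p$ be the Taylor polynomial of $g_y$ at zero of degree less than $N=\lceil(1+\delta)\mu\rceil$. Legendre polynomials have exponentially bounded coefficients, so each coefficient of $p$ has norm at most $C^\mu\|p\|_{L^2}$. Thus $\|y\|\le C^\mu L!\,\|p\|_{L^2}$. Taylor's formula now gives
$$\|g_y-p\|_{L^2}\le\frac{C^\mu\|y\|}{N!}\le C^\mu\frac{L!}{N!}\|p\|_{L^2}\le\delta\|p\|_{L^2}.$$
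So $\|p\|_{L^2}\le\sqrt{y^T\Gamma y}/(1-\delta)$. It follows that $\|y\|^2\le C^\mu(L!)^2\,y^T\Gamma y$, which proves part 2. By (10),
$$\|B^Ty\|^2=\|p(0)\|^2\le\frac{N^2}{\tau(1-\delta)^2}\,y^T\Gamma y,$$
and (1) gives part 3. ∎

### D. Theorem 1

For $t,\mu\ge1$,
$$\alpha(t\mu)\ge t\,\alpha(\mu),\qquad\beta(t\mu)\ge\beta(\mu)^t.\tag{14}$$
Also, $m^\star/n\to0$ as $n,E\to\infty$, uniformly in $v$.

*Lower bound.* We claim that, for a large constant $\mu_1$, w.h.p. every $\Delta$ with $1\le l=|\Delta|\le n/\mu_1$ satisfies
$$v^T\Gamma_\Delta^{-1}v\ge\max\Big\{(1-\epsilon)\,\alpha\Big(\frac n{l+1}\Big),\ \sigma_l(v)^2\beta\Big(\frac nl\Big)^{1-\epsilon}\Big\}.\tag{15}$$

Fix $\Delta$. For the first term, let the columns of $B$ be an orthonormal basis of the span of $v$ and the coordinate vectors in $\Delta$. This deterministic matrix has at most $l+1$ columns, and its Gramian dominates $\Gamma_\Delta$. Part 1 of Proposition 2 applies.

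For the second term, use Proposition 1 with $\epsilon/2$. Rotations that fix the coordinates in $\Delta$ preserve the law of $X$ and conjugate $\Gamma_\Delta$. We may therefore replace the part of $v$ outside $\Delta$ by an independent, uniformly oriented vector of the same length. That length is at least $\sigma_l(v)$.

Suppose $\Gamma_\Delta$ has the $\kappa n$ small eigenvalues of Proposition 1. For large $\mu_1$, the vectors in their eigenspace that vanish on $\Delta$ form a space of dimension at least $\kappa n/2$. By (F5), the projection $y$ of the target onto this space satisfies $\|y\|^2\ge\kappa\sigma_l(v)^2/6$, except with probability $4e^{-c_0\kappa n/2}$. By (1), the energy is at least $(\kappa/6)\sigma_l(v)^2\beta(n/l)^{1-\epsilon/2}$, which suffices for large $\mu_1$.

There are at most $(e\mu_1)^{n/\mu_1}$ sets $\Delta$, and both failure exponents are independent of $\mu_1$. A union bound proves the claim.

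Now let $\Delta$ be feasible, of size $l$. If $l>n/\mu_1$, then $l\ge m^\star$ for large $n_0,E_0$. Otherwise, (14) and (15) show that $m=\lceil(l+1)/(1-\epsilon)\rceil$ meets both conditions in (3). Hence $l\ge(1-\epsilon)m^\star-2$.

*Upper bound.* Let $\Delta$ be the output of Algorithm 1, with $m=|\Delta|$ and $\mu=n/m$. By (3) and (14),
$$\alpha(\mu)\le E/(1+\epsilon),\qquad\sigma_m(v)^2\beta(\mu)^{1+\epsilon}\le E.$$
Split $v$ into its parts on and off $\Delta$, and apply parts 3 and 2 of Proposition 2 with $\epsilon/4$. With probability at least $1-\epsilon/2$, we have $\Gamma_\Delta\succ0$ and
$$\|\Gamma_\Delta^{-1/2}v\|\le\sqrt E\,\Big(\sqrt{\frac{1+\epsilon/4}{1+\epsilon}}+\beta(\mu)^{-3\epsilon/8}\Big).$$
The right side is at most $\sqrt E$ for large $n_0,E_0$. ∎

### E. Theorem 2

The law of $X$ is invariant under conjugation by diagonal sign matrices, and such a conjugation preserves every actuator set. We may thus take $v=\xi/\sqrt n$, where $\xi$ is a uniform sign vector independent of $X$.

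*Lower bound.* Condition on an $X$ that satisfies Proposition 1 with $\epsilon/2$. For each small $\Delta$, (F5) shows that the projection of $v$ onto the span of the corresponding eigenvectors has squared norm at least $\kappa/2$, except with probability $2e^{-c_0\kappa n}$. Apply the same union bound as above. W.h.p., every $\Delta$ with $\Gamma_\Delta\succ0$ and $l=|\Delta|\le n/\mu_1$ has
$$v^T\Gamma_\Delta^{-1}v\ge\beta(n/l)^{1-\epsilon}\ge\beta((1-\epsilon)n/l).$$
Feasibility then forces $l\ge(1-\epsilon)n/\mu_E$. Larger sets satisfy this inequality once $\mu_E\ge\mu_1$. The event does not depend on $E$.

*Upper bound, first stage.* Let
$$m=\lceil(1+\epsilon/2)n/\mu_E\rceil,\qquad\gamma=E^{-(1+\epsilon/4)/(1+\epsilon/2)}.$$
In the dense model, (14) and part 2 of Proposition 2 give $\Gamma_{[m]}\succeq\gamma I$ with probability at least $3/4$. By (5), $\|e^{At}\|\le3^he^{-(a-R)t}$ w.h.p. Hence there is a finite horizon $t_1\le\tau$, independent of $n$, whose Gramian $G$ satisfies $G\succeq\gamma I/2$ with probability at least $1/2$.

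Let $\psi$ be continuous and nonnegative, equal to one on $[0,\gamma/4]$ and to zero on $[\gamma/2,\infty)$. When $\|X\|$ is bounded, $\psi(G)$ is a uniform limit of polynomials in $X$, $X^T$ and the projector onto $[m]$. By (F1)–(F2), $\operatorname{tr}\psi(G)/n$ has the same constant limit in both models. The dense case shows that this limit is zero.

Since $\Gamma_{[m]}\succeq G$, the span $W$ of the eigenvectors of $\Gamma_{[m]}$ with eigenvalues below $\gamma/4$ has dimension $b=o(n)$ in probability. If $b=0$, the set $[m]$ is feasible for large $E$. Otherwise we add $o(n)$ actuators.

*Upper bound, second stage.* We adapt the greedy removal argument of [25], [26] to positive semidefinite summands. Let $G_i$ be the Gramian of node $i$ over the horizon $\min(\tau,1)$. By (F1), $C^{-1}I\preceq\sum_iG_i\preceq CI$ w.h.p., with $C$ independent of $E$. Let $N_i$ be the compression of $G_i$ to $W$, and write $N_S=\sum_{i\in S}N_i$.

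Suppose $N_S\succ0$ and $|S|>b$. The numbers $p_i=\operatorname{tr}(N_S^{-1}N_i)$, $i\in S$, sum to $b$. If $p_i<1$, then $N_S-N_i\succ0$ and
$$\operatorname{tr}(N_S-N_i)^{-1}-\operatorname{tr}N_S^{-1}\le\frac{\operatorname{tr}(N_S^{-2}N_i)}{1-p_i}.$$
Over these $i$, the numerators sum to at most $\operatorname{tr}N_S^{-1}$ and the denominators to at least $|S|-b$. So some removal multiplies the trace of the inverse by at most $(|S|-b+1)/(|S|-b)$.

Start from $S=[n]$ and stop at $|S|=b+\lceil\sqrt{bn}\rceil=o(n)$. The factors telescope, and
$$\operatorname{tr}N_S^{-1}\le Cb\,\frac{n-b+1}{|S|-b+1}\le C\sqrt{bn}=o(n).$$

Let $\Delta=[m]\cup S$. For $y=w+w'$ with $w\in W$ and $w'\perp W$,
$$\|w'\|^2\le\frac4\gamma\,y^T\Gamma_\Delta y,\qquad w^TN_Sw\le2y^T\Gamma_\Delta y+2C\|w'\|^2.$$
Thus $N_S\oplus I\preceq(C'/\gamma)\Gamma_\Delta$, with $C'$ independent of $E$. In particular $\Gamma_\Delta\succ0$, and
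$$v^T\Gamma_\Delta^{-1}v\le\frac{C'}\gamma\big(1+v_W^TN_S^{-1}v_W\big),$$
where $v_W$ is the projection of $v$ onto $W$. Conditionally on $X$, the last quadratic form has mean $\operatorname{tr}N_S^{-1}/n=o(1)$. So w.h.p. the energy is at most $2C'/\gamma$, which is at most $E$ for large $E_0$. Finally, $|\Delta|\le m+o(n)\le(1+\epsilon)n/\mu_E$. ∎

## References

[1] V. Tzoumas, M. A. Rahimian, G. J. Pappas, A. Jadbabaie, "Minimal actuator placement with optimal control constraints," *Proc. ACC*, 2015; arXiv:1503.04693.

[2] A. Olshevsky, "Minimal controllability problems," *IEEE Trans. Control Netw. Syst.*, 2014.

[3] L. Ballotta et al., "Sparsity in control problems: Recent trends and open challenges," arXiv:2610.09787.

[4] A. Olshevsky, "On (non)supermodularity of average control energy," *IEEE Trans. Control Netw. Syst.*, 2018.

[5] A. Jadbabaie, A. Olshevsky, G. J. Pappas, V. Tzoumas, "Minimal reachability is hard to approximate," *IEEE Trans. Autom. Control*, 2019.

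[6] F. Pasqualetti, S. Zampieri, F. Bullo, "Controllability metrics, limitations and algorithms for complex networks," *IEEE Trans. Control Netw. Syst.*, 2014.

[7] A. Olshevsky, "Eigenvalue clustering, control energy, and logarithmic capacity," *Syst. Control Lett.*, 2016.

[8] G. Yan et al., "Spectrum of controlling and observing complex networks," *Nature Physics*, 2015.

[9] G. Baggio, S. Zampieri, "Controllability of large-scale networks: The control energy exponents," *IEEE Trans. Control Netw. Syst.*, 2024.

[10] G. Lindmark, C. Altafini, "Minimum energy control for complex networks," *Sci. Rep.*, 2018.

[11] I. Klickstein, A. Shirin, F. Sorrentino, "Energy scaling of targeted optimal control of complex networks," *Nature Commun.*, 2017.

[12] C. McDiarmid, "Clutter percolation and random graphs," *Math. Program. Stud.*, 1980.

[13] C.-T. Lin, "Structural controllability," *IEEE Trans. Autom. Control*, 1974.

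[14] M. Rudelson, K. Tikhomirov, "The sparse circular law under minimal assumptions," *Geom. Funct. Anal.*, 2019.

[15] Z. D. Bai, Y. Q. Yin, "Limiting behavior of the norm of products of random matrices and two problems of Geman–Hwang," *Probab. Theory Relat. Fields*, 1986.

[16] A. S. Bandeira, R. van Handel, "Sharp nonasymptotic bounds on the norm of random matrices with independent entries," *Ann. Probab.*, 2016.

[17] W. Hachem, M. Louvaris, "On the spectral radius and the characteristic polynomial of a random matrix with independent elements and a variance profile," arXiv:2501.03657.

[18] D. Voiculescu, "Limit laws for random matrices and free products," *Invent. Math.*, 1991.

[19] C. Bordenave, D. Chafaï, "Around the circular law," *Probab. Surv.*, 2012.

[20] K. R. Davidson, S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

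[21] N. Halko, P.-G. Martinsson, J. A. Tropp, "Finding structure with randomness," *SIAM Rev.*, 2011.

[22] M. Rudelson, R. Vershynin, "Hanson–Wright inequality and sub-gaussian concentration," *Electron. Commun. Probab.*, 2013.

[23] T. Penzl, "Eigenvalue decay bounds for solutions of Lyapunov equations: The symmetric case," *Syst. Control Lett.*, 2000.

[24] H. F. Trotter, "Eigenvalue distributions of large Hermitian matrices; Wigner's semi-circle law and a theorem of Kac, Murdock, and Szegő," *Adv. Math.*, 1984.

[25] F. R. de Hoog, R. M. M. Mattheij, "Subset selection for matrices," *Linear Algebra Appl.*, 2007.

[26] H. Avron, C. Boutsidis, "Faster subset selection for matrices and applications," *SIAM J. Matrix Anal. Appl.*, 2013.
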